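\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_N}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\textbf{Uniform Inference for General Continuous Treatment Models over All Convex Losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{AHZ} constructed bootstrap confidence bands for the general dose-response function (GDRF) defined by one convex loss, chosen in advance. This paper shows that their minimum-variance weighting estimator yields bands that hold simultaneously over the dose and over an \emph{arbitrary} family of regular convex losses, with a polynomially small coverage error. No restriction is placed on the size of the family, and the sieve and moment requirements are weaker than theirs. The underlying uniform Bahadur representation also corrects their influence function. We then determine the cost of simultaneity. If the moments of the standardized scores grow more slowly than any power of the sample size, the bands are asymptotically as narrow as those for a single loss. For outcomes with logistic-type tails, we cover all convex losses under a moment bound that admits quantile levels almost as extreme as the local sample allows. The width then grows by an explicit factor, given by a cubic equation and always below $2.31$.
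\end{abstract}

\section{Introduction}
\citet{AHZ}, henceforth AHZ, developed uniform inference for the general dose-response function (GDRF) of \citet{ALMZ}. A convex loss selects a feature of the potential outcome distribution, such as its mean, a quantile or an expectile. AHZ estimate this feature by local linear regression with minimum-variance weights. Their main results are a uniform Bahadur representation and the asymptotic validity of bootstrap bands, both for one fixed loss. In applications, however, one often inspects the mean, several quantiles and some robust alternatives before deciding what to report. This paper establishes bands that hold for all these choices at once, and makes three contributions.

First, we prove a Bahadur representation and bootstrap validity uniformly over doses and losses (Theorems \ref{thm:bahadur} and \ref{thm:band}). Our conditions apply to each loss separately, so the family may be infinite-dimensional and may grow with the sample size $N$. The coverage error is $O(N^{-c})$, and consistency of the standard errors is proved rather than assumed. For spline sieves, the approximation exponent required of the weight function falls from $\omega>2$ to $\omega>1$, or to $\omega\ge4/5$ if the sieve projection is sup-norm stable. With a suitable bandwidth, any moment of order above $5/2$ replaces the fourth moment.

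Second, we correct the influence function. The one in Theorem 1 of AHZ is valid when the sieve approximates a kernel-localized outcome regression, which their assumptions do not ensure. Remark \ref{rk:counter} gives a counterexample. Our representation needs no such approximation.

Third, we find the limit of the critical value (Theorem \ref{thm:price}). For one loss and bandwidth $h$, it is asymptotic to $\sqrt{2\log(1/h)}$. The same is true for any family whose standardized scores have moments of size $N^{o(1)}$. When these moments may grow polynomially, we obtain the exact inflation factor for the class of all convex losses, under a logistic-type tail condition.

Our results also add to the wider literature on simultaneous inference. For the average dose-response function, \citet{TW} give uniform bands, and \citet{HWC} and \citet{WC} treat proximal identification and censored treatments. \citet{SUZ} and \citet{JLMZ} study quantile dose-response functions. The closest result on uniformity in the loss is that of \citet{CFS}. They allow losses indexed by a Euclidean parameter in a compact set, in regression without estimated weights. \citet{Portier} studies root-$N$ estimators indexed by their objective functions. The standardized scores of all convex losses do not form a class of Vapnik--Chervonenkis (VC) type, and we know of no earlier bands over this class. Our analysis of the critical value builds on two older ideas: simultaneous bounds for monotone contrasts \citep{MP}, and the logarithmic size of convex-minorant statistics \citep{GP}.

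Section \ref{sec:framework} sets up the problem, and Section \ref{sec:alg} describes the weights and the bootstrap. Section \ref{sec:theory} contains the representation and coverage theorems. Section \ref{sec:all} treats the class of all convex losses and its critical value. The proofs are in the Appendix.

\section{Basic Framework}\label{sec:framework}
Let $T\in[0,1]$ be the treatment, $X$ the covariates, $Y^*(t)$ the potential outcome and $Y=Y^*(T)$. We observe $N$ independent copies $O_i$ of $O=(T,X,Y)\sim P$. The stabilized weight is $\pi(T,X)=f_T(T)/f_{T|X}(T|X)$.

\begin{assumption}\label{as:basic}
For each $t$, $Y^*(t)$ has a density and is independent of $T$ given $X$. The functions $f_T$ and $\pi$ are bounded above and away from zero.
\end{assumption}

This gives the usual identity $\E\{\pi(T,X)\chi(Y)|T=t\}=\E\chi(Y^*(t))$ for integrable $\chi$.

A \emph{loss} is a convex function $L\ge0$ on $\mathbb R$ with $L(0)=0$ and $L(y)\to\infty$ as $|y|\to\infty$. Its \emph{score} $\psi_L$ is its right derivative. Put
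\[
\Psi_L(a|t)=\E\psi_L(Y^*(t)-a).
\]
The GDRF $g_L(t)$ is the root of $\Psi_L(\cdot|t)$, assumed unique. It minimizes $\E L(Y^*(t)-a)$ whenever this expectation is finite. We also write
\[
v_L(t)=\|\psi_L(Y^*(t)-g_L(t))\|_2,\qquad e_L(t)=-\partial_a\Psi_L(g_L(t)|t),
\]
where $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Let $\LL$ be a nonrandom family of losses, possibly depending on $N$. A \emph{target} $\theta_w$ is any of
\[
g_L(t),\qquad g_L'(t),\qquad \tau_L(t_1,t_0)=g_L(t_1)-g_L(t_0)\ \text{ with }|t_1-t_0|\ge2h,
\]
where $L\in\LL$ and the doses lie in $[0,1]$. The index $w$ records the type, the loss and the doses. Effects between closer doses are covered by integrating the band for $g_L'$.

Given a nonrandom set $\mathcal W$ of indices, we seek intervals that contain every $\theta_w$, $w\in\mathcal W$, with probability tending to $1-\alpha$. Such intervals remain valid when the reported loss is selected from the data.

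\section{Minimum-Variance Weights and Simultaneous Inference Algorithm}\label{sec:alg}
Let $u(t,x)\in\mathbb R^K$ be a sieve whose span contains the constants. For multipliers $\xi=(\xi_1,\dots,\xi_N)$, define
\[
\widehat G=\frac1N\sum_i\xi_iu(T_i,X_i)u(T_i,X_i)^\top,\qquad
\widehat b=\frac1{N(N-1)}\sum_{i\ne j}\xi_i\xi_ju(T_i,X_j),
\]
and $\widehat\pi^\xi=\widehat b^\top\widehat G^{-1}u$. Let $\mathcal K$ be a kernel, $\mathcal K_t(s)=\mathcal K((s-t)/h)$ and $z_t(s)=(1,(s-t)/h)^\top$. Set
\begin{equation}\label{eq:est}
\big(\widehat g^\xi_L(t),\,h\widehat{g'}{}^\xi_L(t)\big)\in\argmin_{\theta\in\mathbb R^2}\sum_{i=1}^N\xi_i\widehat\pi^\xi(T_i,X_i)L\{Y_i-\theta^\top z_t(T_i)\}\mathcal K_t(T_i).
\end{equation}
Any minimizer may be used, and the value is arbitrary if none is defined. This gives an estimate $\widehat\theta_w^\xi$ of each target.

With $\xi_i\equiv1$ we obtain exactly the weights and the estimator of AHZ, and we write $\widehat\theta_w$. For the bootstrap, the $\xi_i$ are i.i.d., bounded, nonnegative and independent of the data, with mean and variance one. An example is $2\times\mathrm{Bernoulli}(1/2)$. Our bootstrap differs from that of AHZ only in the factor $\xi_i\xi_j$, which reproduces the sampling variation of $\widehat b$.

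The bands are built in three steps, with the same multipliers for all losses.
\begin{enumerate}
\item Let $\widehat\sigma_w$ be the interquartile range of $\widehat\theta^\xi_w-\widehat\theta_w$ given the data, divided by that of $N(0,1)$.
\item Let $\widehat C_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{w\in\mathcal W}|\widehat\theta_w^\xi-\widehat\theta_w|/\widehat\sigma_w$ given the data.
\item Report $\widehat I_w=[\widehat\theta_w-\widehat C_\alpha\widehat\sigma_w,\ \widehat\theta_w+\widehat C_\alpha\widehat\sigma_w]$ for $w\in\mathcal W$.
\end{enumerate}

\section{Theoretical Properties}\label{sec:theory}
The letters $c,C$ denote positive constants that may change between occurrences. We write $Z_N=o_*(1)$, and call $Z_N$ \emph{negligible}, if $\mathbb P(|Z_N|>N^{-c})\le N^{-c}$ for some $c>0$ and all large $N$. The $L^2(Q)$ norm is $\|\cdot\|_Q$. Suprema are assumed measurable.

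The weights depend only on the span of $u$, so we normalize $\E[uu^\top]=I$ and put $\zeta=\sup_{t,x}\|u(t,x)\|$. Let $\Pi$ be the $L^2(P)$ projection onto this span, and let $\pi_K=\Pi\pi$.

\subsection{Uniform Bahadur Representations}
We impose the following conditions, for some $\eta>0$.

\begin{assumption}\label{as:kernel}
$\mathcal K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $h\asymp N^{-c_1}$ with $1/5<c_1<1$.
\end{assumption}

\begin{assumption}\label{as:sieve}
$\zeta^2K\le N^{1-\eta}$, $\|\pi_K-\pi\|_\infty\le N^{-\eta}$, and
\[
\min\{\sqrt N\|\pi_K-\pi\|_P,\ \sqrt{Nh}\|\pi_K-\pi\|_\infty\}\le N^{-\eta}.
\]
\end{assumption}

\begin{assumption}\label{as:loss}
There are $\gamma>0$, $q\in(2,\infty]$ and sequences $m\ge1$ and $1\le A=N^{o(1)}$ with
\begin{equation}\label{eq:rate}
m^{1/2-1/q}N^{1/q}\le N^{-\eta}\sqrt{Nh},
\end{equation}
such that the following hold for all $L\in\LL$, $s,t\in[0,1]$ and $a$ with $\Delta:=|s-t|+|a-g_L(t)|\le1/A$. Here $v=v_L(t)\in(0,\infty)$ and $e=e_L(t)$.
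\begin{itemize}
\item[(i)] $g_L$ is twice continuously differentiable, with $|g_L'|,|g_L''|\le A$.
\item[(ii)] $\|\psi_L(Y^*(s)-a)\|_r\le Am^{1/2-1/r}v$ for $r\in\{2,q\}$, and
\[
\|\psi_L(Y^*(s)-a)-\psi_L(Y^*(s)-g_L(t))\|_2\le A\Delta^\gamma v.
\]
\item[(iii)] $|\partial_a\Psi_L(a|s)+e|\le A\Delta^\gamma e$ and $A^{-1}m^{-1/2}\le e/v\le A$.
\item[(iv)] $\E[\Var\{\psi_L(Y-g_L(t))|T,X\}|T=s]\ge v^2/A^2$.
\end{itemize}
\end{assumption}

Assumption \ref{as:sieve} is implied by the conditions of AHZ. They take $K\asymp N^{c_2}$ and a uniform approximation error $O(K^{-\omega})$ for $\pi$, with $\zeta^2K=o(N^{1/2})$ and $N^{1/2}=o(K^\omega)$. Then $\|\pi_K-\pi\|_P=O(K^{-\omega})$ and $\|\pi_K-\pi\|_\infty=O(\zeta K^{-\omega})$. When $\zeta\asymp\sqrt K$, their conditions force $\omega>2$. Ours can be met if $\omega>1$, and if $\omega>1-c_1$ when $\Pi$ is bounded in the sup norm.

Assumption \ref{as:loss} contains no entropy condition and no smoothness in $x$. The number $m$ measures how far into the tails a score may concentrate. If $m=N^{o(1)}$, then \eqref{eq:rate} asks only that $q>2/(1-c_1)$. If $q=\infty$, it allows $m=(Nh)^{1-\epsilon}$ for any $\epsilon>0$. Proposition \ref{prop:all} verifies the assumption for all convex losses at once.

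A few of our regularity conditions are not in Theorems 1 and 2 of AHZ. These are the compactly supported Lipschitz kernel, the bounded multipliers, the H\"older form of the moduli in (ii) and (iii), and the variance bound (iv). AHZ use a condition like (iv) for their Lepski bands.

To state the representation, define the linear operator
\begin{equation}\label{eq:D}
D\phi=\pi(\phi-\Pi\phi)+\int\Pi\phi(T,x)\,dP_X(x)+\int\Pi\phi(s,X)\,dP_T(s).
\end{equation}
Let $S_t=h^{-1}\E[(z_tz_t^\top\mathcal K_t)(T)]$, $k_t=S_t^{-1}z_t\mathcal K_t$ and
\[
(\varphi_{L,t,1},\varphi_{L,t,2})^\top=\frac{k_t(T)\,\psi_L(Y-g_L(t))}{h\,e_L(t)}.
\]
For the three types of target, let $\varphi_w$ be $\varphi_{L,t,1}$, $\varphi_{L,t,2}/h$ and $\varphi_{L,t_1,1}-\varphi_{L,t_0,1}$, respectively. Put
\[
\sigma_w^2=\Var(D\varphi_w)/N,\qquad H_w=(D\varphi_w-\E D\varphi_w)/(\sqrt N\sigma_w).
\]

\begin{theorem}\label{thm:bahadur}
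Let Assumptions \ref{as:basic}--\ref{as:loss} hold. Then, with the suprema taken over all targets,
\begin{align*}
\sup_w\Big|\frac{\widehat\theta_w-\theta_w}{\sigma_w}-\frac1{\sqrt N}\sum_{i=1}^NH_w(O_i)\Big|&=o_*(1),\\
\sup_w\Big|\frac{\widehat\theta^\xi_w-\widehat\theta_w}{\sigma_w}-\frac1{\sqrt N}\sum_{i=1}^N(\xi_i-1)H_w(O_i)\Big|&=o_*(1).
\end{align*}
\end{theorem}

\begin{rk}\label{rk:regimes}\normalfont
Let $A$ be constant, $\varphi=\varphi_{L,t,1}$ and $\mu=\E(\varphi|T,X)$. Suppose first that $\|\Pi\varphi-\mu\|_P=o(\|\varphi\|_P)$. With $\mu$ in place of $\Pi\varphi$, the two integrals in \eqref{eq:D} have norms $O(h)\|\varphi\|_P$ and $O(\sqrt h)\|\varphi\|_P$, by Assumption \ref{as:loss} and the Cauchy--Schwarz inequality. So $D\varphi$ is equivalent to $\pi(\varphi-\mu)$, which is the form given by AHZ. If instead $\zeta^2h\to0$, then $\|\Pi\varphi\|_P\le\zeta\E|\varphi|\le C\zeta\sqrt h\|\varphi\|_P$, and $D\varphi$ is equivalent to $\pi\varphi$. Theorem \ref{thm:bahadur} covers both cases and everything between them.
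\end{rk}

\begin{rk}\label{rk:counter}\normalfont
The second case occurs under the assumptions of AHZ. Let $T\sim U[0,1]$, $X\sim U[-1,1]$ and $\varepsilon\sim N(0,1)$ be independent, with $Y^*(t)=X+\varepsilon$ and $L(y)=y^2$. Take $h=N^{-1/4}$ and a tensor Legendre sieve with $K\asymp N^{1/20}$, so that $\zeta=O(K)$. Since $\pi\equiv1$ and $g_L\equiv0$, their assumptions and ours hold. Theorem \ref{thm:bahadur} and Remark \ref{rk:regimes} give
\[
\sqrt{Nh}\,\widehat g_L(1/2)=(Nh)^{-1/2}\sum_i\mathcal K_{1/2}(T_i)(X_i+\varepsilon_i)+o_P(1).
\]
Their Theorem 1 has $\varepsilon_i$ in place of $X_i+\varepsilon_i$. Its remainder therefore converges in law to $N(0,\frac13\int\mathcal K^2)$ rather than to zero. The example concerns their representation, and does not by itself contradict their coverage statement.
\end{rk}

\subsection{Validity of Simultaneous Confidence Bands}
The coverage result needs no further condition.

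\begin{theorem}\label{thm:band}
Let Assumptions \ref{as:basic}--\ref{as:loss} hold and fix $\alpha\in(0,1)$. Then $\sup_w|\widehat\sigma_w/\sigma_w-1|=o_*(1)$. Moreover, there is $c>0$ such that, for all large $N$ and every nonempty $\mathcal W$,
\[
\big|\mathbb P(\theta_w\in\widehat I_w\text{ for all }w\in\mathcal W)-(1-\alpha)\big|\le N^{-c}.
\]
\end{theorem}

When $\LL$ has one element, this is the conclusion of Theorem 2 of AHZ for our targets, with a rate.

\section{Critical Values for All Convex Losses}\label{sec:all}
\subsection{The class of all convex losses}
Let $\LL(q,m)$ consist of \emph{every} loss for which $g_L$ exists and
\[
\|\psi_L(Y^*(t)-g_L(t))\|_q\le m^{1/2-1/q}v_L(t)<\infty\qquad\text{for all }t\in[0,1].
\]
For example, $\LL(\infty,m)$ contains the check losses of all levels in $[1/m,1-1/m]$. Let $F(y|t,x)$ and $f(y|t,x)$ be the distribution function and density of $Y^*(t)$ given $X=x$.

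\begin{assumption}\label{as:tail}
$f$ is positive and $F$ is twice continuously differentiable in $(y,t)$. For a constant $C_0$ and all values of the arguments:
(i) $f(y|t,x)\le C_0f(y|t',x')$;
(ii) the derivatives of $F$ in $(y,t)$ of orders one and two are at most $C_0f$ in absolute value;
(iii) $F(1-F)\le C_0f$.
\end{assumption}

By a \emph{location model} we mean $Y^*(t)=\mu(t,X)+\varepsilon$, with $\varepsilon$ independent of $(T,X)$ and with $\mu,\partial_t\mu,\partial_t^2\mu$ bounded and continuous in $t$. Assumption \ref{as:tail} holds in every location model with logistic errors, however $\mu$ depends on $x$.

\begin{prop}\label{prop:all}
Let Assumptions \ref{as:basic} and \ref{as:kernel} and condition \eqref{eq:rate} hold.
\begin{itemize}
\item[(a)] Under Assumption \ref{as:tail}, the class $\LL(q,m)$ satisfies Assumption \ref{as:loss} with constant $A$.
\item[(b)] In a location model with Gaussian errors the same holds for bounded $m$, with smaller $q$ and $\eta$.
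\end{itemize}
\end{prop}

\subsection{The limit of the critical value}
The standard error $\widehat\sigma_w$ does not depend on $\mathcal W$. The whole cost of simultaneity therefore lies in $\widehat C_\alpha$.

\begin{theorem}\label{thm:price}
Let Assumptions \ref{as:basic}--\ref{as:sieve} hold. Let the targets be all $g_L(t)$, or all $g_L'(t)$, with $L\in\LL$ and $t\in[0,1]$.
\begin{itemize}
\item[(i)] If $\LL$ is nonempty and satisfies Assumption \ref{as:loss} with constant $A$ and $m=N^{o(1)}$, then
\[
\widehat C_\alpha\big/\sqrt{2\log(1/h)}\ \xrightarrow{P}\ 1.
\]
\item[(ii)] Let Assumption \ref{as:tail} and \eqref{eq:rate} hold, with $\LL=\LL(q,m)$ and $\log m/\log N\to\rho>0$. Then
\[
\frac{\widehat C_\alpha}{\sqrt{2\log(1/h)}}\ \xrightarrow{P}\ \Big(\frac{\kappa^3}{\kappa^3-3\kappa+2}\Big)^{1/2},
\]
where $\kappa$ is the unique root in $(1,\infty)$ of $\kappa^3-3\kappa+2=2c_1/\rho$.
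\end{itemize}
The same limits hold with $\sup_{w\in\mathcal W}|\widehat\theta_w-\theta_w|/\widehat\sigma_w$ in place of $\widehat C_\alpha$.
\end{theorem}

The last sentence shows that the constants are sharp for these bands: with any smaller constant, the coverage tends to zero. As an example, $c_1=1/4$ and $\rho=1/8$ give $\kappa=2$ and the factor $\sqrt2$.

The factor in (ii) decreases in $\kappa$. Condition \eqref{eq:rate} implies $\rho<1-c_1$, so $2c_1/\rho>1/2$ and $\kappa>1.3843$. The supremum of the factor is $2.303\ldots$, approached when $q=\infty$, $c_1\downarrow1/5$ and $\rho\uparrow1-c_1$. Passing to subsequences along which $\log m/\log N$ converges gives the following band. It requires neither a maximization over losses nor knowledge of $(q,m)$.

\begin{cor}
Let Assumptions \ref{as:basic}--\ref{as:sieve} and \ref{as:tail} and condition \eqref{eq:rate} hold. With probability tending to one, the intervals
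\[
\widehat\theta_w\pm2.31\sqrt{2\log(1/h)}\;\widehat\sigma_w
\]
contain $g_L(t)$ and $g_L'(t)$ for all $t\in[0,1]$ and all $L\in\LL(q,m)$.
\end{cor}

These limits hold on a logarithmic scale and may be approached slowly. For a specified family, the bootstrap critical value has the polynomial accuracy of Theorem \ref{thm:band}.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:bahadur}}
The arguments apply both to $\xi\equiv1$ and to bootstrap multipliers. We let $P$ and $P_N$ be the law and the empirical measure of $(\xi,O)$, and $\G=\sqrt N(P_N-P)$. The isonormal Gaussian process on $L^2(P)$ is $\Z$. A nonrandom quantity is \emph{polynomially small} if it is $O(N^{-c})$.

Let $u_1=\int u(T,x)dP_X(x)$, $u_2=\int u(s,X)dP_T(s)$ and $\tilde u=u_1+u_2-\pi u$. With $\beta_\phi=P[u\phi]$, we have $\Pi\phi=\beta_\phi^\top u$ and
\begin{equation}\label{eq:R}
D\phi=\pi\phi+R\phi,\qquad R\phi:=\beta_\phi^\top\tilde u,\qquad\|R\phi\|_P\le C\|\beta_\phi\|\le C\|\E(\phi|T,X)\|_P.
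\end{equation}
Here we used Jensen's inequality and $d(P_T\otimes P_X)=\pi\,dP_{T,X}$. Likewise $\|\tilde u\|\le C\zeta$ and $P\|\tilde u\|^2\le CK$. Since $K\le\zeta^2\le N^{1-\eta}$, the matrix Bernstein inequality \citep{Tropp} gives, with probability $1-O(1/N)$,
\begin{equation}\label{eq:gram}
\|\widehat G-I\|_{\rm op}\le1/2,\qquad\|P_Nuu^\top\|_{\rm op}+\|P_N\tilde u\tilde u^\top\|_{\rm op}\le C.
\end{equation}

The eigenvalues of $S_t$ lie in $[c,C]$ for all $t\in[0,1]$. Hence $k_t$ is bounded and $C/h$-Lipschitz in $t$. Since $h^{-1}P[k_tz_t^\top]=I$, each coordinate satisfies $h^{-1}Pk_{t,j}^2\ge c$.

\subsection{Tame classes}
Call a class $\mathcal F$ of real or vector-valued functions, depending on $N$, \emph{tame} if there are $c>0$ and $r<2$ with two properties. First, $\sup_{\mathcal F}\|f\|_\infty\le N^{1/2-c}$ for large $N$. Second, with probability $1-O(1/N)$, the measure $Q=P+P_N$ satisfies
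\begin{equation}\label{eq:tame}
\sup_{\mathcal F}\|f\|_Q\le N^{o(1)},\qquad\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_Q)\le N^{o(1)}\epsilon^{-r}\quad(0<\epsilon\le1).
\end{equation}
Here $\mathcal N$ is the covering number and the factors $N^{o(1)}$ are nonrandom. Call a subset of $L^2(P)$ \emph{thin} if \eqref{eq:tame} holds for $Q=P$.

Tameness is preserved by sums, by centering, by multiplication with arbitrary scalars of size $N^{o(1)}$, and by multiplication with a given bounded scalar or vector function. It is also preserved by $\Pi$ and $D$. Indeed, $|\Pi\phi|+|R\phi|\le C\zeta\|\phi\|_P$, and $\|\Pi\phi\|_Q+\|D\phi\|_Q\le C\|\phi\|_Q$ on the event \eqref{eq:gram}.

\begin{lemma}\label{lem:tame}
Let $\mathcal F$ be tame, and real-valued in (b) and (c).
\begin{itemize}
\item[(a)] $\sup_{\mathcal F}\|\G f\|\le N^{o(1)}$ with probability $1-O(1/N)$.
\item[(b)] $\sup_{f,f'\in\mathcal F}|(P_N-P)ff'|=o_*(1)$.
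\item[(c)] For each $a>0$, $\G(f-f')$ and $\Z(f-f')$ are negligible uniformly over $\|f-f'\|_P\le N^{-a}$. For $\Z$ it suffices that $\mathcal F$ be thin.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose a class has the entropy bound in \eqref{eq:tame} and $Q$-radius at most $\delta\le N^{o(1)}$, outside an event of probability $p<1$. We claim that
\begin{equation}\label{eq:chain}
\sup\|\G f\|\le N^{o(1)}\delta^{1-r/2}\quad\text{with probability }1-O(p+1/N).
\end{equation}
Apply symmetrization for probabilities \citep[Lemma 2.3.7]{VW} to the functions $x^\top f$ with $\|x\|=1$, whose variances are at most $\delta^2$. This reduces the claim to the Rademacher process $\|N^{-1/2}\sum_i\varepsilon_if(\xi_i,O_i)\|$. Given the sample, its increments are sub-Gaussian for $\|\cdot\|_{P_N}$ with a dimension-free constant, by the Khintchine--Kahane inequality. Chaining \citep[Corollary 2.2.5]{VW} bounds the sub-Gaussian norm of its supremum by $C\int_0^\delta\{1+\log\mathcal N(\epsilon)\}^{1/2}d\epsilon$. A further factor $C\sqrt{\log N}$ gives \eqref{eq:chain}, and hence (a).

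The class $\{ff'/N^{1/2-c}\}$ is tame, so (a) implies (b). By (b), the differences in (c) have polynomially small $Q$-radius outside an event of polynomially small probability. So \eqref{eq:chain} applies to them. The claim for $\Z$ follows from the same chaining bound with $Q=P$.
\end{proof}

\subsection{The scores of all losses}
Let $d=N^{-\min(\eta,c_1)/2}$. For $L\in\LL$, $t\in[0,1]$ and an affine function $\ell$ with $|\ell|\le d$ on $[t-h,t+h]$, put
\[
\chi_{L,t}(y)=\frac{\psi_L(y-g_L(t))}{v_L(t)},\qquad\phi_{L,t,\ell}=h^{-1/2}k_t(T)\chi_{L,t}(Y-\ell(T)).
\]
Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$, where $B=m^{1/2-1/q}N^{1/q+\eta/2}\le N^{-\eta/2}\sqrt{Nh}$. Define $\bar\phi_{L,t,\ell}$ in the same way from $[\chi_{L,t}]_B$.

\begin{lemma}\label{lem:scores}
\begin{itemize}
\item[(a)] Outside an event of polynomially small probability, every $\phi=\phi_{L,t,\ell}$ equals $\bar\phi$ at all observations. Also $\|\phi-\bar\phi\|_P\le C\sqrt h$ and $P\|\phi-\bar\phi\|\le CN^{-1/2-\eta/2}$.
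\item[(b)] The coordinates of all the $\bar\phi_{L,t,\ell}$ form a tame class $\Phi$.
\item[(c)] For a continuous law $\nu$ on $\mathbb R$, let $\mathcal M(\nu)$ be the set of nondecreasing $\chi$ with $|\chi|\le N$ and $\|\chi\|_\nu\le C$. It satisfies \eqref{eq:tame} with $Q=\nu$, uniformly in $\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\chi$ is monotone, then $|\chi|\ge|\chi(y)|$ on one side of $y$. So, if $F_\nu$ is the distribution function of $\nu$,
\begin{equation}\label{eq:mono}
|\chi(y)|\le\|\chi\|_{L^r(\nu)}\,p_\nu(y)^{-1/r},\qquad p_\nu:=\min(F_\nu,1-F_\nu).
\end{equation}
Consider the $O(1/h)$ windows $\Omega=[(j-1)h,(j+2)h]\cap[0,1]$, $0\le j\le1/h$. Write $p_\Omega$ for $p_\nu$ when $\nu$ is the law of $Y$ given $T\in\Omega$. Under this law $p_\Omega(Y)$ is uniform on $(0,1/2)$.

For each $t$, choose a window containing $[t-h,t+h]\cap[0,1]$. When $|T-t|\le h$, the value $\chi_{L,t}(Y-\ell(T))$ lies between $\chi_{L,t}(Y-d)$ and $\chi_{L,t}(Y+d)$. Assumption \ref{as:loss}(ii) and \eqref{eq:mono} then give an envelope that is free of $L$ and $\ell$:
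\begin{equation}\label{eq:env}
|\chi_{L,t}(Y-\ell(T))|\le CA\min\{p_\Omega(Y)^{-1/2},\ m^{1/2-1/q}p_\Omega(Y)^{-1/q}\},\qquad C\ge1.
\end{equation}

(a) If $q=\infty$, clipping has no effect for large $N$. Otherwise it acts only where $p_\Omega(Y)\le p_0:=(CA)^qN^{-1-q\eta/2}$. The probability that this happens for some observation and some window containing its dose is $O(Np_0)$. Integrating \eqref{eq:env} gives $\|\phi-\bar\phi\|_P^2\le CB^2p_0$ and $P\|\phi-\bar\phi\|\le C\sqrt hBp_0$. Since $p_0\le1/N$, the claims follow.

(b) The sup norms are at most $CB/\sqrt h\le CN^{(1-\eta)/2}$. Write $\chi=[\chi_{L,t}]_B$ as $\sum_{j=0}^{J}\chi_j$, where $J=\lceil\log_2B\rceil$, $\chi_0=[\chi]_1$ and $\chi_j=[\chi]_{2^j}-[\chi]_{2^{j-1}}$. Each $\chi_j$ is nondecreasing and bounded by $2^j$. For $j\ge1$ it vanishes where $|\chi|\le2^{j-1}$. By \eqref{eq:env},
\[
\bar\phi_{L,t,\ell}=\sum_{j=0}^JF_{\Omega,j}\cdot k_t(T)\,2^{-j}\chi_j(Y-\ell(T)),
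\]
where $F_{\Omega,j}=h^{-1/2}2^j\one\{T\in\Omega,\ p_\Omega(Y)\le(CA)^24^{1-j}\}$. We have $PF_{\Omega,j}^2\le CA^2$ and $F_{\Omega,j}^2\le4N^{1-\eta}$. By Bernstein's inequality, $\|F_{\Omega,j}\|_Q\le CA$ for all $(\Omega,j)$ with probability $1-O(1/N)$. This gives the norm bound in \eqref{eq:tame}.

The function $(s,y)\mapsto\{1+2^{-j}\chi_j(y-\ell(s))\}/2$ is a uniform limit of convex combinations of indicators of half-planes, including the empty set and the whole plane. These sets form a VC class. Hence there is $r<2$ such that these functions have $\epsilon$-entropy at most $C\epsilon^{-r}$ in $L^2$ of every probability measure \citep[Corollary 2.6.12]{VW}. The family $\{k_t\}$ has sup-norm covering number at most $C/(h\epsilon)$. Apply both facts to the probability measure proportional to $F_{\Omega,j}^2\,dQ$, at accuracy $\epsilon/\{CA(J+1)\}$. Summing over $j$ and taking the union over windows gives \eqref{eq:tame}.

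(c) Use the same layers, with envelopes $2^j\one\{p_\nu\le C^24^{1-j}\}$ and without the kernel.
\end{proof}

\subsection{The estimated weights}
The next expansion uses the familiar duality between least squares weights and series regression; see, for example, \citet{NR}.

\begin{lemma}\label{lem:weights}
We have $\|\widehat\pi^\xi-\pi\|_\infty=o_*(1)$ and
\[
\sup_{\phi\in\Phi}\big|\sqrt N\{P_N[\xi\widehat\pi^\xi\phi]-P[\pi\phi]\}-\G[\xi D\phi]\big|=o_*(1).
\]
\end{lemma}

\begin{proof}
Let $b=P[\pi u]$ and $\widehat\lambda=\widehat G^{-1}\widehat b$, so that $\pi_K=b^\top u$ and $\widehat\pi^\xi=\widehat\lambda^\top u$. The Hoeffding decomposition gives
\[
\widehat b-b=(P_N-P)[\xi(u_1+u_2)]+r_N,\qquad\E\|r_N\|^2\le CK/N^2.
\]
Also $\widehat Gb-b=(P_N-P)[\xi\pi_Ku]$, and $\pi_K$ is bounded. Thus $\E\|\widehat b-\widehat Gb\|^2\le CK/N$. By \eqref{eq:gram} and Markov's inequality, $\zeta\|\widehat\lambda-b\|=o_*(1)$. This proves the first claim.

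Put $\phi^\perp=\phi-\Pi\phi$. Since $P_N[\xi\widehat\pi^\xi u]=\widehat b$, $P[u\phi^\perp]=0$ and $\beta_\phi^\top b=P[\pi_K\phi]$, the expression in the second claim equals
\[
\sqrt NP[(\pi_K-\pi)\phi]+\sqrt N\beta_\phi^\top r_N+\G[\xi(\pi_K-\pi)\phi^\perp]+(\widehat\lambda-b)^\top\G[\xi u\phi^\perp].
\]
The first term is polynomially small by Assumption \ref{as:sieve}, because $\|\phi\|_P\le CA$ and $P|\phi|\le CA\sqrt h$. The second is negligible because $\|\beta_\phi\|\le CA$. The classes $\{N^\eta\xi(\pi_K-\pi)\phi^\perp\}$ and $\{\xi u\phi^\perp/\zeta\}$ are tame. By Lemma \ref{lem:tame}(a), the last two terms are negligible as well.
\end{proof}

\subsection{Completion of the proof}
\emph{Step 1: linearization.} Fix $(L,t)$, drop them from the notation where possible, and put $s_0=v/(e\sqrt{Nh})$. Condition \eqref{eq:rate} gives $m\le N$, hence $\sqrt m\le N^{-\eta}\sqrt{Nh}$ and $s_0\le AN^{-\eta}$.

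In \eqref{eq:est}, write $\theta=(g(t),hg'(t))^\top+s_0\vartheta$. Then $\theta^\top z_t=g(t)+\ell_\vartheta$, where $\ell_\vartheta(s)=g'(t)(s-t)+s_0\vartheta^\top z_t(s)$. Let $\|\vartheta\|\le N^\epsilon$ for a sufficiently small $\epsilon>0$. Then $|\ell_\vartheta|\le d$ on $[t-h,t+h]$. Since $\Psi(g(s)|s)=0$, Assumption \ref{as:loss}(i) and (iii) give, for doses $s$ in this interval,
\[
\Psi(g(t)+\ell_\vartheta(s)|s)=-e\{1+O(Ad^\gamma)\}\{s_0\vartheta^\top z_t(s)+O(Ah^2)\}.
\]
Because $h^{-1}P[k_tz_t^\top]=I$,
\[
\sqrt NP[\pi\phi_{L,t,\ell_\vartheta}]=-\vartheta+O\big(Ad^\gamma N^\epsilon+A^2\sqrt{Nh^5}\big),
\]
and the error is polynomially small. By Assumption \ref{as:loss}(ii), $\|\bar\phi_{L,t,\ell_\vartheta}-\bar\phi_{L,t,0}\|_P\le CAd^\gamma$. Lemmas \ref{lem:tame}--\ref{lem:weights} now yield, uniformly in $(L,t,\vartheta)$,
\[
M(\vartheta):=\sqrt NP_N[\xi\widehat\pi^\xi\phi_{L,t,\ell_\vartheta}]=Z-\vartheta+o_*(1),\qquad Z:=\G[\xi D\bar\phi_{L,t,0}].
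\]
Moreover, $\sup_{L,t}\|Z\|\le N^{o(1)}$ with probability $1-O(1/N)$.

\emph{Step 2: convexity.} We argue as in \citet{Pollard}. Outside an event of polynomially small probability, the weights $\widehat\pi^\xi$ are positive. The criterion is then convex in $\vartheta$, and $-S_tM(\vartheta)$ is a positive multiple of a subgradient. For small $c$, we also have $-(\vartheta-Z)^\top S_tM(\vartheta)>0$ on the circle $\|\vartheta-Z\|=N^{-c}$, for all $(L,t)$. The criterion therefore increases strictly along every ray from $Z$ beyond this circle. So minimizers exist, and all satisfy $\|\widehat\vartheta-Z\|\le N^{-c}$.

\emph{Step 3: standardization.} Let $\phi$ be a coordinate of $\phi_{L,t,0}$. When no observation is clipped,
\[
\G[\xi D(\phi-\bar\phi)]=-\sqrt NP[\pi(\phi-\bar\phi)]+\beta_{\phi-\bar\phi}^\top\G[\xi\tilde u].
\]
This is uniformly negligible, since $\|\beta_{\phi-\bar\phi}\|\le C\zeta N^{-1/2-\eta/2}$ and $\E\|\G[\xi\tilde u]\|^2\le CK$.

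As $R\phi$ is a function of $(T,X)$, Assumption \ref{as:loss}(iv) gives
\begin{equation}\label{eq:varlow}
\Var(D\phi)\ge\E\{\pi^2\Var(\phi|T,X)\}\ge c/A^2.
\end{equation}
Now $(\varphi_{L,t,1},\varphi_{L,t,2})^\top=\sqrt Ns_0\phi_{L,t,0}$. Hence $\sigma_w\ge cs_0/A$ for $g_L(t)$, and $h\sigma_w\ge cs_0/A$ for $g_L'(t)$. For $\tau_L(t_1,t_0)$ the two scores have disjoint supports. Their conditional variances add, and $\sigma_w\ge c\{s_0(t_1)+s_0(t_0)\}/A$. Thus the remainders stay negligible after division by $\sigma_w$.

Taking $\xi\equiv1$ gives the first representation. Subtracting it from the bootstrap version gives the second. The centering there is harmless, because $PD\phi=P[(\pi+\pi_K)\phi]=O(A\sqrt h)$. \qed

\medskip
For later use, let $\bar H_w$ be the centered, unit-variance function built like $H_w$ from the clipped scores. By Lemma \ref{lem:scores} and \eqref{eq:varlow}, the class $\{\bar H_w\}$ is tame and $\sup_w\|H_w-\bar H_w\|_P$ is polynomially small. The proof above shows that Theorem \ref{thm:bahadur} also holds with $\bar H_w$ in place of $H_w$.

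\section{Proof of Theorem \ref{thm:band}}\label{app:band}
Let $d_{\rm K}$ be the Kolmogorov distance. We use three published results.
\begin{itemize}
\item[(G1)] Let $Z_1,\dots,Z_N\in\mathbb R^p$ be independent and centered, with $|Z_{ij}|\le M$ and $N^{-1}\sum_i\E Z_{ij}^2\in[1/2,2]$. Then $\|N^{-1/2}\sum_iZ_i\|_\infty$ is within $d_{\rm K}$-distance $C\{M^2\log^7(pN)/N\}^{1/6}$ of its Gaussian analogue \citep[Proposition 2.1]{CCK17}.
\item[(G2)] Suppose two centered Gaussian vectors in $\mathbb R^p$ have variances in $[1/2,2]$ and covariances that differ entrywise by at most $\Delta$. Then their sup norms are within $d_{\rm K}$-distance $C\Delta^{1/3}\max\{1,\log(2p/\Delta)\}^{2/3}$ \citep[Lemma 3.1]{CCK13}.
\item[(G3)] Let $Z^*<\infty$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\mathbb P(|Z^*-x|\le\epsilon)\le4\epsilon(\E Z^*+1)$ for all $x$ and $\epsilon>0$ \citep[Corollary 2.1]{CCK14}.
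\end{itemize}
Let $Z^*=\sup_{w\in\mathcal W}|\Z(\bar H_w)|$. Chaining gives $\E Z^*\le N^{o(1)}$. By (G3), if a variable is polynomially close to $Z^*$ in $d_{\rm K}$, then so is any negligible perturbation of it. By Markov's inequality, a negligible variable is also negligible given the data, outside a set of data of polynomially small probability. All conditional statements below hold outside such a set.

Take an $N^{-a}$-net of $\{\bar H_w:w\in\mathcal W\}$ in $L^2(P)$, consisting of $p$ members of this class, with $\log p\le N^{2a}$. By Lemma \ref{lem:tame}(c), the suprema of $|\G\bar H_w|$, $|\G[(\xi-1)\bar H_w]|$ and $|\Z(\bar H_w)|$ differ negligibly from their maxima over the net.

Apply (G1) to the first maximum, with $M=N^{1/2-c}$. Apply it to the second given the data, where the covariances are $P_N[\bar H_w\bar H_{w'}]$. By Lemma \ref{lem:tame}(b), (G2) then applies with $\Delta=N^{-c}$. These exponents $c$ do not depend on $a$, so all errors are polynomially small once $a$ is small. By Theorem \ref{thm:bahadur}, the law of $\sup_{\mathcal W}|\widehat\theta_w-\theta_w|/\sigma_w$ and the conditional law of $\sup_{\mathcal W}|\widehat\theta^\xi_w-\widehat\theta_w|/\sigma_w$ are both polynomially close to the law of $Z^*$.

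Next consider a single target $w$. Given the data, $\G[(\xi-1)\bar H_w]$ is a sum of independent centered terms bounded by $N^{-c}$, with total variance $1+O(N^{-c})$. These bounds hold for all $w$ on one event. By the Berry--Esseen theorem and Theorem \ref{thm:bahadur}, the conditional law of $(\widehat\theta^\xi_w-\widehat\theta_w)/\sigma_w$ is polynomially close to $N(0,1)$, uniformly in $w$. So are its quartiles, which proves $\sup_w|\widehat\sigma_w/\sigma_w-1|=o_*(1)$.

Both suprema are at most $N^{o(1)}$ outside an event of polynomially small probability. Replacing $\sigma_w$ by $\widehat\sigma_w$ therefore changes them negligibly. Consequently, with probability $1-O(N^{-c})$, $\widehat C_\alpha$ lies between the $(1-\alpha-N^{-c})$- and $(1-\alpha+N^{-c})$-quantiles of $Z^*$. The law of $Z^*$ is continuous by (G3), and the coverage bound follows. \qed

\section{Verification of Assumption \ref{as:loss}: Proof of Proposition \ref{prop:all}}\label{app:verify}
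Let $F(y|s)$ and $f(y|s)$ be the distribution function and density of $Y^*(s)$. We drop the subscript $L$.

(a) These functions inherit the bounds of Assumption \ref{as:tail} with a larger constant; for part (iii) this uses part (i). In particular, $\log f$ is Lipschitz in $(y,s)$. Integrating $|\partial_yf|\le Cf$ gives $f\le C\min(F,1-F)$, so $f\asymp\min(F,1-F)$. By Fubini's theorem,
\[
\Psi(a|s)=\psi(0)+\int\{\one(y>0)-F(a+y|s)\}\,d\psi(y),\qquad-\partial_a\Psi(a|s)=\int f(a+y|s)\,d\psi(y).
\]
Differentiation under the integral is justified by the bounds on $f$. It shows that $\log(-\partial_a\Psi)$ is Lipschitz, and that all derivatives of $\Psi$ of orders one and two are bounded by $C|\partial_a\Psi|$. The constants do not depend on the loss. This gives the first bound in Assumption \ref{as:loss}(iii), and the implicit function theorem gives (i). So far only integrability of the score has been used.

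Let $\psi_t=\psi(Y^*(t)-g(t))$. Since $\E\psi_t=0$,
\[
e\asymp\int\min(F,1-F)(g(t)+y|t)\,d\psi(y)=\min_x\E|\psi_t-x|\asymp\E|\psi_t|.
\]
H\"older's inequality and the definition of $\LL(q,m)$ give $m^{-1/2}v\le\E|\psi_t|\le v$. This completes (iii).

The moment bounds in (ii) hold because the density ratios are bounded. For the increment, use $(y-x)^2\le2(y|y|-x|x|)$ for $y\ge x$. As $\psi$ is monotone, the squared norm of the increment is at most
\[
2\int\psi(y)^2|f(y+a|s)-f(y+g(t)|s)|\,dy\le C\Delta v^2.
\]
So (ii) holds with $\gamma=1/2$. Finally, $f(y|s,x)\ge f(y|t)/C_0$ implies that the conditional variance in (iv) is at least $v^2/C_0$.

(b) Choose a finite $q'<q$ with $q'>2/(1-c_1)$. For $|b|\le1$, the density $f$ and its derivatives of order at most two, evaluated at $(y+b,s)$, are bounded by $Ce^{C|y|}f(y|t)$. H\"older's inequality gives the moment bounds in (ii) with $q'$. It also bounds the derivatives of $\Psi$ of orders one and two by $Cv$ when $|a-g(t)|\le1$.

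Let $\chi=\chi_{L,t}$. By \eqref{eq:mono}, $|\chi(0)|\le C$. Hence, for $M>0$,
\[
1\le\E\{\chi(Y^*(t))-\chi(0)\}^2\le\{\chi(M)-\chi(-M)\}^2+C\,\mathbb P(|Y^*(t)|>M)^{1-2/q}.
\]
So $\chi(M)-\chi(-M)\ge1/2$ for a fixed $M$. It follows that $e/v=\int f(y|t)d\chi(y)\ge c$, and that
\[
\Var\{\chi(Y)|T,X\}\ge\tfrac14\,\mathbb P(Y>M|T,X)\,\mathbb P(Y<-M|T,X)\ge c.
\]
This proves (iii) and (iv), and (i) follows as in (a). The increment in (ii) has $L^1$ norm $|\Psi(a|s)-\Psi(g(t)|s)|\le C\Delta v$. Interpolation with its $L^{q'}$ norm completes the proof. \qed

\section{Proof of Theorem \ref{thm:price}}
By Appendix \ref{app:band}, it suffices to show that $Z^{*2}/\log N$ converges in probability to $2c_1$ in case (i) and to $\rho\kappa^3$ in case (ii). In both cases $A$ is constant.

Here $k_t$ and $\bar\phi_{L,t}$ denote the relevant coordinates of $k_t$ and $\bar\phi_{L,t,0}$. We have $\|D\bar\phi_{L,t}\|_P\asymp1$, and $\bar H_w$ is polynomially close to $D\bar\phi_{L,t}/\|D\bar\phi_{L,t}\|_P$. Fix a small $\epsilon>0$. Constants below do not depend on $\epsilon$.

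\subsection{Preliminaries}
\emph{Monotone cones.} Let $\mathcal C_n=\{x\in\mathbb R^n:0\le x_1\le\dots\le x_n\}$. Let $\Xi_n$ be the squared norm of the projection of a standard Gaussian vector onto $\mathcal C_n$. Its law is a mixture of the $\chi^2_j$ laws, weighted by the conic intrinsic volumes \citep[Theorem 3.1]{AL}. These weights have generating function $\prod_{j=1}^n(x+2j-1)/(2j)$ \citep[Theorem 4.2]{KVZ}. Thus, for fixed $\lambda<1/2$ and $\kappa_\lambda=(1-2\lambda)^{-1/2}$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda\Xi_n}=\prod_{j=1}^n\Big(1+\frac{\kappa_\lambda-1}{2j}\Big)=n^{(\kappa_\lambda-1)/2+o(1)},\qquad\E\Xi_n=\sum_{j=1}^n\frac1{2j}.
\end{equation}
Splitting into positive and negative parts shows that the nondecreasing vectors in the unit ball of $\mathbb R^n$ have Gaussian width at most $C\sqrt{\log(en)}$. By the Sudakov--Fernique inequality, any $M$-Lipschitz image $\mathcal S\subset L^2(P)$ of a set of such vectors satisfies
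\begin{equation}\label{eq:width}
\E\sup_{x\in\mathcal S}\Z(x)\le CM\sqrt{\log(en)}.
\end{equation}

\emph{Step functions.} Let $\chi$ be nondecreasing, and let $\chi^{(n)}$ be its average over $n$ consecutive cells of equal mass under a continuous law $\nu$. Then
\begin{equation}\label{eq:step}
\|\chi-\chi^{(n)}\|_\nu\le C\|\chi\|_{L^q(\nu)}\,n^{-(1/2-1/q)}.
\end{equation}
On the two outer cells this is H\"older's inequality. On the others, the squared error is at most $1/n$ times the squared total oscillation, which is bounded by \eqref{eq:mono}.

\emph{Localization.} Define $J_t\chi=a_th^{-1/2}k_t(T)\chi(Y)$ and $\nu_t(E)=\|\pi J_t\one_E\|_P^2$, where $a_t\asymp1$ is chosen to make $\nu_t$ a probability measure. Then $\nu_t$ is continuous, and $\pi J_t$ is an isometry from $L^2(\nu_t)$ into $L^2(P)$.

Take a grid in $[0,1]$ of mesh $hN^{-\epsilon}$, which has $N^{c_1+\epsilon+o(1)}$ points. Let $t$ be the grid point nearest to $t'$. Then $\bar\phi_{L,t'}$ is within $CN^{-\epsilon}$ of $J_t\chi$, where $\chi=[\chi_{L,t'}]_B/a_t$. This $\chi$ satisfies
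\begin{equation}\label{eq:chi}
\chi\in\mathcal M(\nu_t),\qquad\|\chi\|_{L^q(\nu_t)}\le Cm^{1/2-1/q},\qquad\|DJ_t\chi\|_P\ge c.
\end{equation}

Every approximating function below is obtained from the sets $\mathcal M(\nu_t)$, for polynomially many $t$, by bounded linear maps, sums and bounded scalar factors. By Lemma \ref{lem:scores}(c), these functions and the $\bar H_w$ form a thin set. By Lemma \ref{lem:tame}(c), approximations with polynomially small $L^2(P)$ error therefore change $\Z$ negligibly.

\subsection{Proof of (i)}
Replace $\chi$ in \eqref{eq:chi} by $\chi^{(n)}$ with $n=\lceil mN^\epsilon\rceil$. The error is polynomially small by \eqref{eq:step}. On these step functions, $\chi\mapsto DJ_t\chi/\|DJ_t\chi\|_P$ is $C$-Lipschitz. By \eqref{eq:width}, the supremum at each grid point has mean at most $C\sqrt{\epsilon\log N}$. Gaussian concentration and a union bound over grid points and signs give
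\[
Z^*\le\sqrt{2(c_1+2\epsilon)\log N}+C\sqrt{\epsilon\log N}
\]
with probability tending to one.

For the lower bound, fix one loss and use the doses $t_j=3hj$. The scores $\bar\phi_{L,t_j}$ are orthogonal and $D$ is bounded. So the Gram matrix of the normalized $D\bar\phi_{L,t_j}$ has bounded operator norm, and each row has at most $C/\epsilon^2$ entries above $\epsilon$. A greedy selection gives at least $c\epsilon^2/h$ of these functions with pairwise inner products at most $\epsilon$. By the Sudakov--Fernique inequality and concentration,
\[
Z^*\ge\{1+o_P(1)\}\sqrt{2(1-\epsilon)c_1\log N}.
\]
Letting $\epsilon\downarrow0$ proves (i).

\subsection{Proof of (ii)}
Let $\delta=N^{-\epsilon}$, and let $I=[y_-,y_+]$ run from the $\delta$-quantile to the $(1-\delta)$-quantile of $\nu_t$. The indicators $\one_I$ and $\one_{I^c}$ refer to $Y$. Since $\nu_t$ is a mixture of the laws $F(\cdot|s,x)$, Assumption \ref{as:tail}(i) gives $\mathbb P(Y\notin I|T,X)\le C\delta$. By \eqref{eq:R} and the Cauchy--Schwarz inequality,
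\begin{equation}\label{eq:tailR}
\|\one_{I^c}R\phi\|_P+\|R(\one_{I^c}\phi)\|_P\le C\sqrt\delta\,\|\phi\|_P.
\end{equation}

Divide each of the two tails into $n$ cells of $\nu_t$-mass $\delta/n$. Let $\mathcal T_{t,n}$ be the cone of nondecreasing functions that vanish on $I$ and are constant on these cells. It is isometric to $\mathcal C_n\times\mathcal C_n$. Put
\[
V_{t,n}=\sup\{\Z(\pi J_t\chi):\chi\in\mathcal T_{t,n},\ \|\chi\|_{\nu_t}\le1\}.
\]
Then $V_{t,n}^2$ is a sum of two independent copies of $\Xi_n$. By \eqref{eq:mgf},
\begin{equation}\label{eq:V}
\E\exp(\lambda V_{t,n}^2)=n^{\kappa_\lambda-1+o(1)}\qquad(\lambda<1/2).
\end{equation}

\emph{Upper bound.} Let $\chi$ satisfy \eqref{eq:chi}, and take $n=\lceil m\rceil$. By \eqref{eq:tailR}, up to an error $O(\sqrt\delta)$ in $L^2(P)$,
\[
DJ_t\chi=\one_IDJ_t(\one_I\chi)+\pi J_t(\one_{I^c}\chi).
\]
We approximate the two terms separately.

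On $I$ we have $|\chi|\le C\delta^{-1/2}$, by \eqref{eq:mono}. In the first term, clip $\chi$ at this level and average it over $\lceil\delta^{-2}\rceil$ cells of equal mass. By \eqref{eq:step} with $q=\infty$, the error is $O(\sqrt\delta)$.

In the second term, replace $\one_{I^c}\chi$ by $\max(\chi,0)\one_{(y_+,\infty)}+\min(\chi,0)\one_{(-\infty,y_-)}$. The error is $O(\sqrt\delta)$, because monotonicity gives $\chi(y_+)\ge-C$ and $\chi(y_-)\le C$. Then average over the tail cells, which gives a member of $\mathcal T_{t,n}$. By \eqref{eq:step}, applied to $\nu_t$ conditioned on each tail, this costs at most $C(m\delta/n)^{1/2-1/q}$.

Thus $DJ_t\chi$ is polynomially close to a sum $x+y$, where $x$ vanishes off $\{Y\in I\}$ and $y\in\pi J_t\mathcal T_{t,n}$. Let $U_t$ be the supremum of $\Z(x)/\max(\|x\|_P,\epsilon^{1/4})$ over all such $x$ and $x=0$. Since the supports are disjoint, $U_t$ and $V_{t,n}$ are independent, and $\|x\|_P^2+\|y\|_P^2=\|x+y\|_P^2\ge c$. The Cauchy--Schwarz inequality gives
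\[
\frac{\Z(x+y)}{\|x+y\|_P}\le\big\{(1+C\sqrt\epsilon)(U_t^2+V_{t,n}^2)\big\}^{1/2}.
\]

The map $x\mapsto x/\max(\|x\|_P,\epsilon^{1/4})$ is $\epsilon^{-1/4}$-Lipschitz and takes values in the unit ball. By \eqref{eq:width}, $\E U_t\le C\epsilon^{1/4}\sqrt{\log N}$. Gaussian concentration then yields $\E\exp(\lambda U_t^2)\le C_\lambda N^{C_\lambda\sqrt\epsilon}$ for $0<\lambda<1/2$. Combine this with \eqref{eq:V} and Markov's inequality, take a union bound over grid points and signs, and let $\epsilon\downarrow0$. We obtain
\[
Z^{*2}/\log N\le\{c_1+\rho(\kappa_\lambda-1)\}/\lambda+o_P(1).
\]
Choose $\lambda=(1-\kappa^{-2})/2$, so that $\kappa_\lambda=\kappa$. As $c_1=\rho(\kappa^3-3\kappa+2)/2$, the constant on the right equals $\rho\kappa^3$.

\emph{Lower bound.} Let $\rho'=\rho-2\epsilon>0$ and $n=\lfloor mN^{-2\epsilon}\rfloor$, and use the doses $t_j=3hj$. The variables $V_{t_j,n}$ are independent and identically distributed. By \eqref{eq:V}, the limiting logarithmic moment generating function of $V_{t,n}^2$, at speed $\log N$, is $\rho'(\kappa_\lambda-1)$ for $\lambda<1/2$ and is infinite otherwise. It is differentiable on $(-\infty,1/2)$ and diverges at $1/2$. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} therefore gives, for $x>1$,
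\[
\mathbb P(V_{t,n}^2>\rho'x^3\log N)=N^{-\rho'(x^3-3x+2)/2+o(1)}.
\]
At $x=\kappa$, this probability is $N^{-c_1\rho'/\rho+o(1)}$. There are $N^{c_1+o(1)}$ doses $t_j$, so $\max_jV_{t_j,n}^2>\rho'\kappa^3\log N$ with probability tending to one.

It remains to realize each $\chi\in\mathcal T_{t,n}$ of unit norm by a loss in $\LL(q,m)$. Take $\chi$ right-continuous, and put $\chi_0=\E\chi(Y^*(t))$. By the Cauchy--Schwarz inequality, $\chi_0=O(\sqrt\delta)$. Define
\[
y_0=\inf\{y:\chi(y)\ge\chi_0\},\qquad L(y)=\int_0^y\{\chi(y_0+s)-\chi_0\}\,ds.
\]
This is a loss, and $g_L(t)=y_0$.

The first paragraph of Appendix \ref{app:verify}(a) gives $|g_L'|\le C$. So, at every dose $s$, the density of $Y^*(s)-g_L(s)+y_0$ is within constant factors of the density of $\nu_t$. The ratio of the $L^q$ norm to the $L^2$ norm of the score is therefore at most
\[
C(n/\delta)^{1/2-1/q}\le C(mN^{-\epsilon})^{1/2-1/q}.
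\]
Hence $L\in\LL(q,m)$ for large $N$.

By \eqref{eq:tailR}, the corresponding $H_w$ is polynomially close to $\pi J_t\chi$, and so is $\bar H_w$. Thus $Z^*\ge\max_jV_{t_j,n}-o_P(1)$. Letting $\epsilon\downarrow0$ completes the proof. \qed

\end{document}
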